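\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\ntp}{\mathbf{P}}
\newcommand{\ent}{\mathrm{Ent}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sH}{\mathsf{H}}
\renewcommand{\d}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Online LLM watermark detection with hindsight:\\ the exact price of unbiased e-processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

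\begin{document}
\maketitle

\begin{abstract}
A watermark in the output of a large language model (LLM) is detected by testing whether the text is independent of a sequence of keys. Online detectors typically multiply one e-value per token. We determine what this form costs when the detector sees the text and the keys but not the next-token distributions. Every unbiased e-process is a martingale, and the best e-power of a martingale is the directed information from the text to the keys. General e-processes can reassess old keys in the light of later tokens, and they reach the mutual information. A single e-process attains the mutual information rate for all stationary ergodic sources. For the Gumbel-max watermark, this rate meets the entropy bound exactly when the next-token distributions have zero entropy rate given the text. Our main result is a single-letter formula, valid for every scheme and vocabulary, for the smallest martingale rate compatible with an optimal rate $x$. It is at most $5x^2$ for every scheme, and we evaluate it for the Gumbel-max watermark with a large vocabulary. Thus unbiased e-processes can need quadratically more text than is necessary.
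\end{abstract}

\section{Introduction}

A watermarked large language model (LLM) draws each token from its next-token prediction (NTP) distribution with the help of a secret pseudo-random key \citep{aar,cgz}. The law of the text is unchanged, but the text now depends on the keys, and the holder of the keys can test for this dependence \citep{li25}. The tester usually cannot compute the NTP distributions, because the prompt or the model is unavailable. When the text arrives as a stream, the test should also remain valid under continuous monitoring, which is what e-processes provide \citep{rw}.

\citet{swz} developed such tests by reducing each token to a pivotal statistic. They proved that, in the filtration of these statistics, the admissible and unbiased e-processes are exactly the products of predictable calibrators. They also bounded the e-power of a token by the entropy of its NTP distribution. They left open which e-processes are optimal and whether the entropy bound can be reached.

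We answer these questions for a detector that may use all tokens and keys seen so far. One might expect a product of well-chosen e-values, one per token, to be optimal. In general it is not. In a translation, for instance, a word may have been forced by the unseen original or chosen freely among synonyms, and it may take the next few words to tell which. Its key carries evidence only in the second case. A product must settle its bet on that key before the next words arrive. Our results measure the resulting loss exactly.
\begin{enumerate}
\item Unbiasedness alone forces an e-process to be a martingale (Theorem \ref{th:structure}). For an arbitrary source, the optimal e-power is a directed information for martingales and a mutual information for general e-processes (Theorem \ref{th:epower}).
\item For stationary ergodic sources, each of the two optimal rates is attained by one process that does not depend on the source. These rates determine the optimal detection times to first order (Theorem \ref{th:rates}).
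\item For the Gumbel-max watermark, we give necessary and sufficient conditions, in terms of the unwatermarked model, for unbiased e-processes to be optimal and for the entropy bound to be attainable (Theorem \ref{th:equality}).
\item For every scheme and vocabulary, we find the worst martingale rate among sources with optimal rate at least $x$ (Theorem \ref{th:price}). It never exceeds $5x^2$. For the Gumbel-max watermark, its large-vocabulary limit is an explicit function that behaves like $3x^2/\pi^2$ near zero (Corollary \ref{cor:price}).
\end{enumerate}

Other e-process detectors have been proposed by \citet{huang}, \citet{luo} and \citet{ma}; the first of these papers solves a minimax problem for NTP distributions near a known anchor. \citet{lattimore} proved near-optimality of a model-agnostic Gumbel-max detector for iid NTP distributions, and showed that rare free choices are quadratically hard to detect in that model. For iid NTP distributions our two rates coincide, so the effect studied here does not appear. \citet{forensics} obtained the entropy rate as the optimal detection rate when the scheme and the test may be tailored to the law of the text.

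\citet{rrlk} discovered, for testing exchangeability, that e-processes can outperform all supermartingales. Our upper bound for martingales uses their observation that a supermartingale is automatically valid for a larger null hypothesis. For iid data, optimal growth rates are studied by \citet{ghl} and \citet{ram}. Directed information is due to \citet{massey}, and \citet{pkw} gave it meanings in gambling and in testing simple hypotheses. The proofs of Theorems \ref{th:epower} and \ref{th:rates} use standard likelihood ratio and universal coding arguments. Theorem \ref{th:price} borrows block Markov coding from the theory of relay channels \citep{ceg,carleial}, and its information constraint is in the spirit of \citet{ghn}.

Section \ref{sec:pre} describes the model, and Section \ref{sec:info} introduces three information quantities. Section \ref{sec:e} treats arbitrary sources and gives a four-token example. Section \ref{sec:power} concerns growth rates and detection times, Section \ref{sec:price} contains the formula for the price of unbiasedness, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

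\section{Preliminaries}\label{sec:pre}

\subsection{Problem setting and notations}

The vocabulary is $\W=[K]=\{1,\dots,K\}$ with $K\ge2$. The set of probability vectors on $\W$ is $\Delta_K$, and $\ent(\ntp)=-\sum_wP_w\log P_w$ for $\ntp\in\Delta_K$. We write $H$ and $I$ for Shannon entropy and mutual information, in nats, and $w^n=(w_1,\dots,w_n)$.

The keys $\zeta_1,\zeta_2,\dots$ are iid with the uniform law $\mu$ on $Z=(0,1)^K$. A \emph{scheme} is a measurable map $S:\Delta_K\times Z\to\W$ whose \emph{cells}
$$C(\ntp,w)=\{z\in Z:S(\ntp,z)=w\}$$
satisfy $\mu(C(\ntp,w))=P_w$. The scheme is fixed and known to the detector.

A \emph{source} consists of a hidden random input $X$, independent of the keys, and measurable maps $p_t$. It generates
$$\ntp_t=p_t(X,W^{t-1})\in\Delta_K,\qquad W_t=S(\ntp_t,\zeta_t),\qquad t\ge1.$$
The input $X$ stands for whatever the detector does not know, such as the prompt, a document being rewritten, or the weights of the model. We denote the resulting law by $\q$. The law of $(X,(\ntp_t,W_t)_{t\ge1})$ is that of the unwatermarked model. Two properties will be used repeatedly.
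\begin{enumerate}[(a)]
\item The key $\zeta_t$ is independent of $(X,W^{t-1},\zeta^{t-1})$, which determines $\ntp_t$.
\item Given $X$ and the text, the keys are independent, and $\zeta_t$ has law $\mu(\cdot\mid C(\ntp_t,W_t))$.
\end{enumerate}
Property (b) holds because, given $X$, each event $\{W^n=w^n\}$ is a product of cells.

The detector observes $\F_t=\sigma(W^t,\zeta^t)$. The alternative hypothesis consists of all sources. The null hypothesis consists of all laws $\p$ under which the text is independent of the keys. Each null law is a mixture of the laws $\p^{\mathbf w}$ under which the text is a fixed sequence $\mathbf w$.

\subsection{E-processes and sequential tests}

An \emph{e-process} is a nonnegative adapted process $M$ with $\E^\p[M_\tau]\le1$ for all null laws $\p$ and all finite stopping times $\tau$. Since $\F_0$ is trivial, we always set $M_0=1$. Following \citet{swz}, we call $M$ \emph{unbiased} if $\E^\q[M_t]\ge1$ for every source and every $t$. Its \emph{e-power} at time $n$ is $\E^\q[\log M_n]$.

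A \emph{test supermartingale} is an e-process that is a supermartingale under every null law. Equivalently,
\begin{equation}\label{eq:super}
\int M_t(w^t,z^t)\,\mu(\d z_t)\le M_{t-1}(w^{t-1},z^{t-1})
\end{equation}
for all $t$, all $w^t$ and almost all $z^{t-1}$. With equality it is a \emph{test martingale}. This class contains every running product of sequential e-variables, including all e-processes constructed by \citet{swz}.

A \emph{test of level $\alpha$} is a stopping time $\tau$, the time of rejection, with $\p(\tau<\infty)\le\alpha$ for all null laws. By Ville's inequality, $\tau_\alpha(M)=\inf\{t:M_t\ge1/\alpha\}$ is such a test for every e-process $M$.

\subsection{The Gumbel-max watermark}

The scheme of \citet{aar} outputs the token $w$ that maximizes $(\log z_w)/P_w$, with ties broken by index. Its pivotal statistic is $Y_t=\zeta_{t,W_t}$. We call a function on $Z$ \emph{$w$-increasing} if it is weakly increasing in $z_w$ and weakly decreasing in the other coordinates. A function on $Z^n$ is \emph{$w^n$-increasing} if it is $w_t$-increasing in $z_t$ for each $t$. For this scheme, the indicator of $C(\ntp,w)$ is $w$-increasing.

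\section{Three information bounds}\label{sec:info}

For a source $\q$, define
$$\sD_n=\sum_{t=1}^nI(W_t;\zeta_t\mid\F_{t-1}),\qquad \sI_n=I(W^n;\zeta^n),\qquad \sH_n=\sum_{t=1}^n\E^\q[\ent(\ntp_t)].$$
By (a), $\sD_n=\sum_tI(W^t;\zeta_t\mid\zeta^{t-1})$, the directed information from the text to the keys. The quantity $\sH_n$ is the entropy bound of \citet{swz}, summed over tokens.

The first two quantities come with likelihood ratios. Let $\pi_t$ be a version of the conditional law of $\ntp_t$ given $\F_{t-1}$, and set
\begin{equation}\label{eq:causal}
\ell_t(w,z)=\frac{\pi_t(\{\ntp:z\in C(\ntp,w)\})}{\int P_w\,\pi_t(\d\ntp)},\qquad L_n^{\to}=\prod_{t=1}^n\ell_t(W_t,\zeta_t).
\end{equation}
This ratio assesses each key when its token arrives. The \emph{hindsight} ratio is the conditional density of all $n$ keys given all $n$ tokens:
\begin{equation}\label{eq:hind}
L_n(w^n,z^n)=\frac{\q\big(z_t\in C(p_t(X,w^{t-1}),w_t)\text{ for all }t\le n\big)}{\q(W^n=w^n)}.
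\end{equation}
A ratio with zero denominator is set to $1$. Then $\ell_t(w,\cdot)$ and $L_n(w^n,\cdot)$ integrate to $1$ for all $w$ and $w^n$. We abbreviate $L_n(W^n,\zeta^n)$ to $L_n$.

\begin{proposition}\label{prop:info}
For every source, $\E^\q[\log L_n^\to]=\sD_n$ and $\E^\q[\log L_n]=\sI_n$. Moreover,
$$\sI_n-\sD_n=\sum_{t=1}^nI(W_t;\zeta^{t-1}\mid W^{t-1}),\qquad \sH_n-\sI_n=I(\ntp^n;\zeta^n\mid W^n).$$
In particular, $\sD_n\le\sI_n\le\sH_n$.
\end{proposition}

The first displayed identity is the conservation law of \citet{mm}. Its right side can be positive although the model never reads an old key. Old keys reveal something about the hidden input, and so they help the detector to predict new tokens.

\section{E-processes with and without hindsight}\label{sec:e}

\subsection{Unbiased e-processes}

In the filtration of tokens and keys, the product form follows from unbiasedness without any admissibility requirement.

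\begin{theorem}\label{th:structure}
For every scheme, every unbiased e-process is a test martingale. That is, almost surely under all null laws and sources,
\begin{equation}\label{eq:prod}
M_n=\prod_{t=1}^ne_t(W_t,\zeta_t),
\end{equation}
where $e_t\ge0$ is determined by $\F_{t-1}$ and $\int e_t(w,z)\,\mu(\d z)=1$ for all $w$. For the Gumbel-max watermark, every such product in which each $e_t(w,\cdot)$ is $w$-increasing is an unbiased e-process.
\end{theorem}

\subsection{Optimal e-power}

The next result needs no assumption on the source.

\begin{theorem}\label{th:epower}
Fix a scheme and a source $\q$.
\begin{enumerate}[(i)]
\item Every test supermartingale satisfies $\E^\q[\log M_n]\le\sD_n$. The test martingale $L^\to$ attains equality for all $n$, and it is unbiased for the Gumbel-max watermark.
\item Every e-process satisfies $\E^\q[\log M_n]\le\sI_n$. There is an e-process with
$$\E^\q[\log M_n]\ge\sI_n-2\log(\sI_n+2)-1\quad\text{for all }n.$$
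\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that the model is known and $X$ is a prompt from a countable set. Let $r(\cdot\mid w^n)$ be any probability distribution that guesses the prompt from the text. With $0/0=0$,
$$E_n=\sum_xr(x\mid W^n)\prod_{t=1}^n\frac{\id\{\zeta_t\in C(p_t(x,W^{t-1}),W_t)\}}{p_t(x,W^{t-1})_{W_t}}$$
has mean at most $1$ under every $\p^{\mathbf w}$. Hence $M_n=\sum_{t\le n}E_t/(t(t+1))$ is an e-process, and on watermarked text
$$\log M_n\ge\sum_{t=1}^n\log\frac1{P_{t,W_t}}-\log\frac1{r(X\mid W^n)}-2\log(n+1).$$
Apart from the last term, the detector pays only for the part of the prompt that it cannot infer from the text.
\end{remark}

\subsection{A four-token example}\label{sec:ex}

Label four tokens by $\{0,1\}^2$. The hidden input consists of independent variables $B_t\sim\mathrm{Bernoulli}(\epsilon_t)$, $t\ge0$, with $\epsilon_t\in(0,1)$, and independent fair bits. The token at time $t$ is $W_t=(A_t,B_{t-1})$. If $B_t=0$, the NTP vector forces $A_t$ to equal the $t$-th hidden fair bit. If $B_t=1$, it is uniform on the two possible values of $A_t$. Each token thus discloses whether its predecessor was a free choice. Let
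$$\kappa(\epsilon)=\tfrac{1+\epsilon}2\log(1+\epsilon)+\tfrac{1-\epsilon}2\log(1-\epsilon)\le\epsilon^2 .$$

\begin{proposition}\label{prop:ex}
For this source and every scheme, the following hold.
\begin{enumerate}[(i)]
\item $\sD_n=\sum_{t=1}^n\kappa(\epsilon_t)$ and $\sI_n=(\log2)\sum_{t=1}^{n-1}\epsilon_t+\kappa(\epsilon_n)$.
\item There is a test of level $\alpha$ that, under $\q$, rejects one token after the $\lceil\log_2(1/\alpha)\rceil$-th free choice. In contrast, every test supermartingale satisfies $\q(\tau_\alpha(M)<\infty)\le\alpha+(\sum_t\epsilon_t^2/2)^{1/2}$.
\item If $\epsilon_t=\epsilon$ for all $t$, then every e-process satisfies
$$\E^\q[\log M_n]\le\sI_n-\tfrac{1-\epsilon}2\log n+\log2\quad\text{for infinitely many }n.$$
\end{enumerate}
\end{proposition}

For $\epsilon_t=c/(t+1)$ with $c\in(0,1)$, the test in (ii) has power one, whereas every unbiased e-process gives power at most $\alpha+c$. For $\epsilon_t=0.01$ and $\alpha=10^{-6}$, that test stops after $2001$ tokens on average. A test supermartingale needs $n\kappa(0.01)\ge\frac12\log(1/\alpha)-\log2$ to reach power $1/2$ by time $n$, which means more than $124{,}000$ tokens. Part (iii) shows that the loss in Theorem \ref{th:epower}(ii) has the right order.

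\section{Theoretical power guarantees}\label{sec:power}

The processes in Theorem \ref{th:epower} depend on the source. We remove this dependence under the following condition on the unwatermarked model.

\begin{assumption}\label{assm}
The process $(\ntp_t,W_t)_{t\ge1}$ is stationary and ergodic.
\end{assumption}

Degenerate NTP vectors and unbounded memory are allowed. Under Assumption \ref{assm}, the ratios $\sD_n/n$, $\sI_n/n$ and $\sH_n/n$ converge to rates $\sD\le\sI\le\sH$.

\begin{theorem}\label{th:rates}
For every scheme there are an e-process $M^*$ and a test martingale $M^\to$ such that the following hold for every source satisfying Assumption \ref{assm}.
\begin{enumerate}[(i)]
\item Almost surely, $n^{-1}\log M_n^*\to\sI$. Every e-process has $\limsup_nn^{-1}\log M_n\le\sI$ almost surely.
\item Almost surely, $n^{-1}\log M_n^\to\to\sD$. Every test supermartingale has $\limsup_nn^{-1}\log M_n\le\sD$ almost surely. For the Gumbel-max watermark, $M^\to$ is unbiased.
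\item Let $\tau_\alpha$ be any tests of level $\alpha$, and let $c>0$. If $c\,\sI<1$, then
$$\q\big(\tau_\alpha\le c\log(1/\alpha)\big)\to0\quad\text{as }\alpha\to0.$$
If each $\tau_\alpha$ thresholds a test supermartingale at $1/\alpha$, the same holds whenever $c\,\sD<1$.
\end{enumerate}
\end{theorem}

When the rates are positive, (i) and (ii) give $\tau_\alpha(M^*)\sim\log(1/\alpha)/\sI$ and $\tau_\alpha(M^\to)\sim\log(1/\alpha)/\sD$ almost surely. By (iii), each is optimal in its class. The loss comes from requiring the \emph{e-process} to be unbiased. An unbiased \emph{test} loses nothing to first order.

\begin{proposition}\label{prop:test}
For the Gumbel-max watermark there are tests $\tau_\alpha$ with
$$\q(\tau_\alpha\le t)\ge\p(\tau_\alpha\le t)=\frac{\alpha t}{t+1}$$
for all $t$, all sources $\q$ and all null laws $\p$. Under Assumption \ref{assm} with $\sI>0$, they satisfy $\limsup_{\alpha\to0}\tau_\alpha/\log(1/\alpha)\le1/\sI$ almost surely.
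\end{proposition}

\begin{remark}
The uniqueness theorem of \citet{swz} concerns the filtration of the pivotal statistics, in which the null hypothesis is simple. Proposition \ref{prop:test} shows that its consequence for tests does not extend to detectors that also read the tokens. Our statements about martingales likewise refer to $(\F_t)$. Indeed, $M^*$ is built from products over blocks of tokens, each of which is a martingale when observed only at the ends of its blocks. See \citet{choe} on the role of the filtration.
\end{remark}

We next decide when the three rates agree. Extend the stationary process to all integer times and write $W_{<0}=(W_t)_{t<0}$, and similarly for other sequences.

\begin{theorem}\label{th:equality}
Consider the Gumbel-max watermark under Assumption \ref{assm}.
\begin{enumerate}[(i)]
\item $\sD=\sI$ if and only if $W_0$ and $\ntp_{<0}$ are conditionally independent given $W_{<0}$.
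\item $\sI=\sH$ if and only if, for every measurable map $g$ from $\Delta_K$ to a finite set,
\begin{equation}\label{eq:zero}
\lim_{n\to\infty}\frac1nH\big(g(\ntp_1),\dots,g(\ntp_n)\mid W^n\big)=0.
\end{equation}
\end{enumerate}
Both ``if'' statements hold for every scheme.
\end{theorem}

By (i), unbiased e-processes are optimal for iid NTP vectors, and they are strictly suboptimal as soon as past NTP vectors would help to predict the next token. Condition \eqref{eq:zero} holds whenever $\ntp_0$ is a function of the past \emph{and future} text, as in a rewriting task whose input can be reconstructed from its output. For all such sources, $M^*$ attains the entropy bound without knowing the model or the prompt.

\section{The price of unbiasedness}\label{sec:price}

How small can $\sD$ be for a given $\sI$? For $0\le x<\log K$, define
$$\Phi_S(x)=\inf\{\sD:\text{the source satisfies Assumption \ref{assm} and }\sI\ge x\}.$$
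This infimum over processes with arbitrary memory reduces to a problem about one token.

\begin{theorem}\label{th:price}
For every $K\ge2$, every scheme $S$ and every $x\in[0,\log K)$,
\begin{equation}\label{eq:price}
\Phi_S(x)=\inf\big\{I(W;\zeta\mid U):\ \E[\ent(\ntp)]\ge x,\ \ I(W;U,\zeta)\ge x\big\}.
\end{equation}
The infimum is over random pairs $(U,\ntp)$, with $U$ in a standard Borel space and $\ntp\in\Delta_K$, where $\zeta\sim\mu$ is independent of $(U,\ntp)$ and $W=S(\ntp,\zeta)$.
\end{theorem}

The variable $U$ represents what the detector knows before the token arrives. The first constraint is the entropy bound. The second can be written as $x-I(W;\zeta\mid U)\le I(W;U)$: evidence that is not collected at once must be disclosed by later tokens, which have limited room for it. The proof shows that there is no other obstruction. It builds a source whose NTP vectors form a code, which the detector can decode only after the bets on the relevant keys have been settled.

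Let $\gamma$ be Euler's constant and
$$\varphi(x)=\sup_{0\le\lambda<1}\{\lambda(x+\gamma)-\log\Gamma(1-\lambda)\}.$$
Since $\log\Gamma(1-\lambda)=\gamma\lambda+\pi^2\lambda^2/12+O(\lambda^3)$, we have $\varphi(x)\sim3x^2/\pi^2$ as $x\downarrow0$.

\begin{corollary}\label{cor:price}
\begin{enumerate}[(i)]
\item For every vocabulary and every scheme, $\Phi_S(x)\le5x^2$.
\item For the Gumbel-max watermark, $\Phi_S(x)\ge\varphi(x)$ for every $K$, and $\Phi_S(x)\to\varphi(x)$ as $K\to\infty$.
\end{enumerate}
\end{corollary}

Suppose that an optimal detector needs $m$ tokens per nat of evidence, with $m$ large. For the Gumbel-max watermark, the best unbiased e-process then needs up to $(\pi^2/3+o(1))m^2$ tokens per nat, and this is sharp over sources and vocabularies. By (i), no other scheme avoids the quadratic loss.

\section{Conclusion}\label{sec:con}

Online watermark detection has two optimal rates. Products of per-token e-values achieve the directed information rate, and general e-processes achieve the mutual information rate. Theorem \ref{th:price} gives the exact worst-case relation between them, and Theorem \ref{th:equality} identifies when the Gumbel-max watermark reaches the entropy bound.

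Martingales do offer something in return: they remain valid when the writer can see past keys, whereas hindsight relies on independence of the text from all keys. The processes $M^*$ and $M^\to$ are countable mixtures, and we make no claim about their computational cost or speed of convergence. Our extremal sources are artificial. The size of $\sI-\sD$ for deployed LLMs is an empirical question that we have not addressed.

\newpage
\begin{center}{\bf\large Appendix: Proofs}\end{center}

Let $\nu_n$ be the product of counting measure on $\W^n$ and $\mu^n$. Under every source and every null law, $(W^n,\zeta^n)$ has a $\nu_n$-density bounded by $1$. We use the inequality of \citet{harris} in the following form: if $f,g\ge0$ are $w^n$-increasing, then $\int fg\,\d\mu^n\ge\int f\,\d\mu^n\int g\,\d\mu^n$.

\begin{proof}[Proof of Proposition \ref{prop:info}]
Let $a_t$, $b_t$ and $c_t$ be the conditional $\q$-probabilities of the observed token $W_t$ given $(\F_{t-1},\zeta_t)$, given $\F_{t-1}$, and given $W^{t-1}$, respectively. By (a), the $\nu_n$-density of $(W^n,\zeta^n)$ is $\prod_ta_t$, and $a_t$ and $b_t$ are the numerator and denominator in \eqref{eq:causal}. Hence, $\q$-almost surely,
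\begin{equation}\label{eq:abc}
L_n^\to=\prod_{t=1}^n\frac{a_t}{b_t},\qquad L_n=\prod_{t=1}^n\frac{a_t}{c_t}.
\end{equation}
The expected logarithms are $\sD_n$ and $\sI_n$. Their difference is as stated, because $\E^\q[\log(b_t/c_t)]=I(W_t;\zeta^{t-1}\mid W^{t-1})$. By (b),
$$I(\ntp^n,W^n;\zeta^n)=\sum_{t=1}^n\E^\q[-\log P_{t,W_t}]=\sH_n,$$
and the chain rule gives the last identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:structure}]
Let $M$ be unbiased, and fix a text $\mathbf w$ and a time $t$. Take the source whose NTP vector $\ntp_s$ mixes the point mass at $w_s$ and the uniform vector with weights $1-\delta$ and $\delta$. Then
$$1\le\E^\q[M_t]=\sum_{v^t\in\W^t}\int_{\prod_sC(\ntp_s,v_s)}M_t(v^t,z^t)\,\mu^t(\d z^t).$$
Each $M_t(v^t,\cdot)$ is integrable, because $M$ is an e-process. For $v^t\ne w^t$, the measure of the domain of integration tends to $0$ with $\delta$. Therefore $\E^{\p^{\mathbf w}}[M_t]\ge1$, and so this mean equals $1$.

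Given $F\in\F_{t-1}$, let $\tau$ equal $t-1$ on $F$ and $t$ elsewhere. Under $\p^{\mathbf w}$, the inequality $\E[M_\tau]\le1=\E[M_t]$ gives $\E[(M_t-M_{t-1})\id_F]\ge0$. The same holds for the complement of $F$, and the two quantities sum to $0$. Both therefore vanish, and \eqref{eq:super} holds with equality. Put $e_t=M_t/M_{t-1}$, with $e_t=1$ where $M_{t-1}=0$ and on the exceptional null set. This gives \eqref{eq:prod}.

For the last statement, (a) and Harris's inequality give, under any source,
$$\E^\q[e_t(W_t,\zeta_t)\mid X,\F_{t-1}]=\sum_w\int_{C(\ntp_t,w)}e_t(w,z)\,\mu(\d z)\ge\sum_wP_{t,w}=1.$$
Hence $\E^\q[M_n]\ge1$. The product is an e-process by optional stopping.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:epower}]
We introduce two auxiliary laws. Under $\bar\p$, the text has its $\q$-law and is independent of the keys. Under $\tilde\p$, the token $W_t$ is drawn from $\int\ntp\,\pi_t(\d\ntp)$ given $\F_{t-1}$, and $\zeta_t$ is then drawn independently. By \eqref{eq:abc}, the densities of $\q$ with respect to $\bar\p$ and $\tilde\p$ on $\F_n$ are $L_n$ and $L_n^\to$.

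The law $\bar\p$ is a null law. The law $\tilde\p$ need not be one, but \eqref{eq:super} shows that every test supermartingale is a $\tilde\p$-supermartingale. Consequently,
\begin{equation}\label{eq:num}
\begin{aligned}
\E^\q[M_n/L_n]&\le1&&\text{for every e-process},\\
\E^\q[M_n/L_n^\to]&\le1&&\text{for every test supermartingale}.
\end{aligned}
\end{equation}
Jensen's inequality yields both upper bounds. The process $L^\to$ has the form \eqref{eq:prod} and e-power $\sD_n$. For the Gumbel-max watermark, $\ell_t(w,\cdot)$ is $w$-increasing, so $L^\to$ is unbiased by Theorem \ref{th:structure}.

For $j\ge0$, let $n_j=\inf\{n\ge0:\sI_n\ge j\}$, with $\sI_0=0$ and $L_0=1$. For $n\ge1$, set
$$M_n=\sum_{j:\,n_j\le n}\frac{L_{n_j}}{(j+1)(j+2)}.$$
This sequence is increasing, and its limit has mean at most $1$ under every null law. It is therefore an e-process. Keeping only the term $j=\lfloor\sI_n\rfloor$ gives $\E^\q[\log M_n]\ge j-2\log(j+2)$, which proves (ii).
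\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Let $J_t$ be the first coordinate of the token that $S$ selects with key $\zeta_t$ from the uniform vector on $\{(0,B_{t-1}),(1,B_{t-1})\}$. It is $\F_t$-measurable. Say that position $t$ \emph{matches} if $A_t=J_t$. Under $\q$, every free choice matches. Under any $\p^{\mathbf w}$ with $\mathbf w$ made of the four tokens, positions match independently with probability $1/2$.

(i) Given $\F_{t-1}$, the bit $B_{t-1}$ is independent of $\zeta_t$. Given $(\F_{t-1},B_{t-1})$, the bit $A_t$ is fair. Given also $\zeta_t$, it equals $J_t$ with probability $(1+\epsilon_t)/2$. Thus $a_t/b_t$ is $1+\epsilon_t$ at a match and $1-\epsilon_t$ otherwise, which gives $\sD_n$. The text $W^n$ determines $B_1,\dots,B_{n-1}$ and is independent of $B_n$. By (b),
$$L_n=\frac{a_n}{b_n}\prod_{1\le t<n:\,B_t=1}2\,\id\{A_t=J_t\},$$
which gives $\sI_n$.

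(ii) Reject once the first $\lceil\log_2(1/\alpha)\rceil$ positions disclosed as free have all matched, provided that only the four tokens have appeared. This test has the stated properties. For a test supermartingale, $\tilde\p(\tau_\alpha(M)\le n)\le\alpha$, and the Kullback--Leibler divergence of $\q$ from $\tilde\p$ on $\F_n$ is $\sD_n\le\sum_t\epsilon_t^2$. Pinsker's inequality gives the claim. Data processing also gives $\sD_n\ge\q(\tau_\alpha(M)\le n)\log(1/\alpha)-\log2$, the bound used after the proposition.

(iii) Let $F_t\in\F_t$ be the event that position $t$ does not match while every position $s<t$ with $B_s=1$ does. Then $\q(F_t)=q:=(1-\epsilon)/2$, and $L_t>0$ on $F_t$. For a fixed text, all the $B_t$ are constants, so the first non-matching position with $B_t=1$ is a stopping time. Apply the e-process property to its truncations and average over the text to get
$$\sum_t\E^{\bar\p}[M_t\id_{F_t}B_t]\le1.$$
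Under $\bar\p$, the bit $B_t$ is independent of $\F_t$. So the numbers $x_t=\E^{\bar\p}[M_t\id_{F_t}]=\E^\q[\id_{F_t}M_t/L_t]$ have sum at most $1/\epsilon$, and $x_t\le1/t$ infinitely often. Jensen's inequality on $F_t$ and on its complement, together with \eqref{eq:num}, gives
$$\E^\q[\log M_t]-\sI_t\le q\log\frac{x_t}q+(1-q)\log\frac1{1-q}\le q\log x_t+\log2 .$$
This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rates}]
By (b), the process $(\ntp_t,W_t,\zeta_t)$ has the law of a coordinatewise function of $(\ntp_t,W_t)$ and an independent iid sequence. It is therefore stationary and ergodic. Extend it to all integer times, with shift $\theta$.

We use the following form of the Shannon--McMillan--Breiman theorem \citep{breiman,chung}. Let $\sigma$-fields $\mathcal G_k$ increase to $\mathcal G$, and let $g_k$ be minus the logarithm of the conditional probability of the observed $W_0$ given $\mathcal G_k$. Then $\E[g_k]\to H(W_0\mid\mathcal G)$, and $n^{-1}\sum_{t=1}^ng_{t-1}\circ\theta^t$ converges almost surely to the same limit.

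Applying this to $a_t$, $b_t$ and $c_t$ in \eqref{eq:abc}, we find that $\sI_n/n$ and $n^{-1}\log L_n$ converge to
\begin{equation}\label{eq:I}
\sI=H(W_0\mid W_{<0})-H(W_0\mid W_{<0},\zeta_{\le0}),
\end{equation}
and that $\sD_n-\sD_{n-1}$ and $n^{-1}\log L^\to_n$ converge to
\begin{equation}\label{eq:D}
\sD=H(W_0\mid W_{<0},\zeta_{<0})-H(W_0\mid W_{<0},\zeta_{\le0}).
\end{equation}

\emph{Upper bounds.} By \eqref{eq:num} and the Borel--Cantelli lemma, almost surely $M_n\le n^2L_n$ for all large $n$. For test supermartingales the same holds with $L_n^\to$. This proves the upper bounds in (i) and (ii). For (iii), let $n=\lfloor c\log(1/\alpha)\rfloor$ and $\rho\in(c\,\sI,1)$. Then
$$\q(\tau_\alpha\le n)\le\q(L_n>\alpha^{-\rho})+\alpha^{-\rho}\,\bar\p(\tau_\alpha\le n)\le\q(L_n>\alpha^{-\rho})+\alpha^{1-\rho}\to0.$$
For test supermartingales, use $L_n^\to$, $\tilde\p$ and $\sD$ instead.

\emph{Construction of $M^*$.} As the source varies, the functions $L_k$ in \eqref{eq:hind} form a subset of the separable space $L^1(\nu_k)$. Choose a countable dense subset $\mathcal L_k$ of this set. For $f\in\mathcal L_k$ and $0\le r<k$, let $V_n^{k,f,r}$ be the product of the values of $(1+f)/2$ on those blocks $\{r+jk+1,\dots,r+(j+1)k\}$, $j\ge0$, that are contained in $[n]$. Let $V_n$ be a mixture of all these products, with fixed positive weights summing to $1$. Then $V_n$ has mean $1$ under every null law, so
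$$M_n^*=\sum_{t=1}^n\frac{V_t}{t(t+1)},\qquad n\ge1,$$
is an e-process.

The sum $\sum_r\log V_n^{k,f,r}$ runs over all windows of length $k$ in $[n]$. By the ergodic theorem, it is $n\,\E^\q[\log((1+f)/2)]+o(n)$. The largest of its $k$ terms is at least their average, so almost surely
$$\liminf_n\frac1n\log V_n\ge\frac1k\sup_{f\in\mathcal L_k}\E^\q\Big[\log\frac{1+f}2\Big]\ge\frac{\sI_k-\log2}k .$$
The last step lets $f$ tend to the function $L_k$ of the true source. It uses that $\log(1+\cdot)$ is Lipschitz and that $\q$ has a bounded $\nu_k$-density. Letting $k\to\infty$ gives
\begin{equation}\label{eq:V}
\liminf_nn^{-1}\log V_n\ge\sI\quad\text{almost surely},
\end{equation}
and (i) follows.

\emph{Construction of $M^\to$.} View $\ell_k$ in \eqref{eq:causal} as a function of $(w^k,z^k)$. From the set of all such functions, choose a countable subset that is dense in $L^1(\nu_k)$-norm. For $f$ in this subset and rational $\eta\in(0,1)$, multiply over $k\le t\le n$ the values of $\eta+(1-\eta)f$ on the window $\{t-k+1,\dots,t\}$. Each product has the form \eqref{eq:prod}, and it is unbiased for the Gumbel-max watermark by Theorem \ref{th:structure}. Let $M^\to$ be a mixture of all these products with positive weights summing to $1$. The ergodic theorem and the same approximation give
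$$\liminf_nn^{-1}\log M^\to_n\ge\log(1-\eta)+\sD_k-\sD_{k-1}$$
for all $k$ and $\eta$. Letting $k\to\infty$ and $\eta\to0$ proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:test}]
We spend the error probability over time as in \citet{lan}, conditionally on the text. By \eqref{eq:hind}, the function $V_t(w^t,\cdot)$ constructed above is $w^t$-increasing. So is $V_t+Y_t$. Where finite, the latter is strictly increasing in $z_{t,w_t}$, so its law under $\p^{\mathbf w}$ has no atoms. We can thus choose thresholds $u_t(w^t)>0$ recursively so that
$$\tau_\alpha=\inf\{t\ge1:V_t+Y_t\ge u_t(W^t)\}$$
satisfies $\p^{\mathbf w}(\tau_\alpha=t)=\alpha/(t(t+1))$ for every $\mathbf w$ and $t$. This gives the stated null probabilities.

For a fixed text, the indicator of $\{\tau_\alpha\le t\}$ is $w^t$-increasing. By (b) and Harris's inequality, $\q(\tau_\alpha\le t\mid X,W^t)\ge\alpha t/(t+1)$. Finally, Markov's inequality gives $u_t\le2t(t+1)/\alpha$, and the bound on $\tau_\alpha$ follows from \eqref{eq:V}.
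\end{proof}

\begin{proof}[Proof of Theorem \ref{th:equality}]
For a token $w$, put $R_v(z)=\log z_v/\log z_w$ for $v\ne w$. Under $\mu$, the vector $R$ has a positive density on $(0,\infty)^{K-1}$. For the Gumbel-max watermark and $P_w>0$, up to a null set,
\begin{equation}\label{eq:orthant}
C(\ntp,w)=\{z:R_v(z)>P_v/P_w\text{ for all }v\ne w\}.
\end{equation}
The ratios $(P_v/P_w)_{v\ne w}$ determine $\ntp$.

(i) By \eqref{eq:I} and \eqref{eq:D}, $\sI-\sD=I(W_0;\zeta_{<0}\mid W_{<0})$. By (b), the law of $\zeta_{<0}$ given $(\ntp_{<0},W_{\le0})$ does not depend on $W_0$. This proves the ``if'' statement for every scheme.

Conversely, let $\sD=\sI$ and fix $k$. Then $(\zeta_{-k},\dots,\zeta_{-1})$ has the same conditional law given $W_{\le0}$ as given $W_{<0}$. By (b), both laws have a density of the form
$$(z_t)_t\mapsto\int\prod_{t=-k}^{-1}\frac{\id\{z_t\in C(\ntp_t,W_t)\}}{P_{t,W_t}}\,\d\xi,$$
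where $\xi$ is the corresponding conditional law of $(\ntp_{-k},\dots,\ntp_{-1})$. By \eqref{eq:orthant}, this is the multivariate distribution function of the measure $\d\xi/\prod_tP_{t,W_t}$ in the ratio coordinates. That measure is finite on bounded sets, since $1/P_w=1+\sum_{v\ne w}P_v/P_w$. It is therefore determined by the values of its distribution function almost everywhere. Hence the two laws $\xi$ coincide almost surely. As $k$ is arbitrary, the conditional independence follows.

(ii) Write $G_t=g(\ntp_t)$. By Proposition \ref{prop:info}, the chain rule and (b),
\begin{align*}
\sH_n-\sI_n&\le H(G^n\mid W^n)+I(\ntp^n;\zeta^n\mid G^n,W^n)\\
&\le H(G^n\mid W^n)+nI(\ntp_1;\zeta_1\mid G_1,W_1).
\end{align*}
The last mutual information equals $I(\ntp_1,W_1;\zeta_1)-I(G_1,W_1;\zeta_1)$, where the first term is $\sH<\infty$. It tends to $0$ along refining finite partitions that generate the Borel sets of $\Delta_K$. So \eqref{eq:zero} implies $\sI=\sH$ for every scheme.

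Conversely, let $\sI=\sH$. Given $(\ntp^n,W^n)$, draw $m$ independent copies $\zeta^{(1)},\dots,\zeta^{(m)}$ of the first $n$ keys from the law in (b). By conditional independence, their joint information about $\ntp^n$ given $W^n$ is at most $m(\sH_n-\sI_n)$. Therefore
$$H(G^n\mid W^n)\le m(\sH_n-\sI_n)+nH\big(G_1\mid W_1,\zeta_1^{(1)},\dots,\zeta_1^{(m)}\big).$$
The first term is $o(n)$. By \eqref{eq:orthant}, $\inf_jR_v(\zeta_1^{(j)})=P_{1,v}/P_{1,W_1}$ almost surely, so $W_1$ and infinitely many copies determine $\ntp_1$. The last entropy thus tends to $0$ as $m\to\infty$, by martingale convergence. This proves \eqref{eq:zero}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:price}]
\emph{Lower bound.} Given a stationary ergodic source with $\sI\ge x$, take $U=(W_{<0},\zeta_{<0})$, $\ntp=\ntp_0$ and $\zeta=\zeta_0$. By (a), $\zeta$ is independent of $(U,\ntp)$. By \eqref{eq:D}, $I(W;\zeta\mid U)=\sD$. By \eqref{eq:I}, $I(W;U,\zeta)\ge\sI\ge x$. Finally, $\E[\ent(\ntp)]=\sH\ge x$.

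\emph{Upper bound.} Fix $(U,\ntp)$ and $\delta>0$, and write $h=\E[\ent(\ntp)]$. We will construct a stationary ergodic source with
\begin{equation}\label{eq:goal}
\sD\le I(W;\zeta\mid U)+3\delta,\qquad\sI\ge\min\{h,I(W;U,\zeta)\}-2\delta.
\end{equation}
This suffices. Indeed, take a pair that is feasible in \eqref{eq:price}, and with probability $\eta$ replace $U$ by a new symbol and $\ntp$ by the uniform vector. Both constrained quantities become at least $(1-\eta)x+\eta\log K>x$, and the objective grows by at most $\eta\log K$. Apply \eqref{eq:goal} to the new pair, and let $\delta\to0$ and then $\eta\to0$.

\emph{Step 1: a random code.} Let $q(w)$, $q(w\mid u)$ and $q(w\mid u,z)$ denote the law of $W$ and its conditional laws given $U$ and given $(U,\zeta)$. Define
\begin{align*}
\rho_1&=H(W\mid U,\zeta),&\rho&=(\rho_1-\delta)_+,\\
\rho_2&=H(W)-h,&\rho'&=(\min\{\rho_1,\rho_2\}-\delta)_+ .
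\end{align*}
For a block length $n$, a \emph{message} is a pair $m=(m',m'')\in[N']\times[N'']$, where $N'=\lceil e^{n\rho'}\rceil$ and $N''=\lceil e^{n(\rho-\rho')}\rceil$. There are $N=N'N''\le4e^{n\rho}$ messages.

For each message $l$ and each $s\in[n]$, draw $U_s(l)$ independently from the law of $U$. Given these, draw $\ntp_s(l,m)$ from the law of $\ntp$ given $U=U_s(l)$, independently over $(s,l,m)$. The hidden input is an iid sequence of uniform messages $m_b$. The $b$-th block of $n$ tokens uses the NTP vectors $\ntp_s(m_{b-1},m_b)$, $s\in[n]$. Denote its tokens by $W_{b,s}$ and its keys by $\zeta_{b,s}$.

\emph{Step 2: two decoders.} In this step, probabilities include the randomness of the code, and $l=m_{b-1}$. The first decoder knows $l$ and the tokens and keys of block $b$. It estimates $m_b$ by maximizing
$$T_1(m)=\prod_{s=1}^n\frac{\id\{S(\ntp_s(l,m),\zeta_{b,s})=W_{b,s}\}}{q(W_{b,s}\mid U_s(l),\zeta_{b,s})}.$$
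By the law of large numbers, $n^{-1}\log T_1(m_b)\to\rho_1$ in probability. Condition on the messages. For $m\ne m_b$, the vectors $\ntp_s(l,m)$ are independent of the block given $(U_s(l))_s$, so $T_1(m)$ has mean $1$. If $\rho>0$, Markov's inequality bounds the error probability by $o(1)+Ne^{-n(\rho_1-\delta/2)}=o(1)$. If $\rho=0$, then $N=1$ and there is nothing to decode.

The second decoder knows $l$, $m_b''$ and the tokens of blocks $b$ and $b+1$, but no keys. Among the messages $m\ne l$ with $m''=m_b''$, it maximizes
$$T_2(m)=\prod_{s=1}^n\frac{\ntp_s(l,m)_{W_{b,s}}}{q(W_{b,s}\mid U_s(l))}\ \prod_{s=1}^n\frac{q(W_{b+1,s}\mid U_s(m))}{q(W_{b+1,s})}.$$
We may assume $\rho'>0$, since otherwise $N'=1$. The event $m_b=l$ then has probability $1/N\to0$. Condition on messages with $m_b\ne l$. In probability,
$$n^{-1}\log T_2(m_b)\to\big(H(W\mid U)-h\big)+\big(H(W)-H(W\mid U)\big)=\rho_2 .$$
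Let $m\notin\{l,m_b\}$. Given $(U_s(l))_s$, the sequence $(\ntp_s(l,m))_s$, the sequence $(U_s(m))_s$, and the pair of observed blocks are mutually independent. So $T_2(m)$ has mean $1$, and the error probability is at most $o(1)+N'e^{-n(\rho_2-\delta/2)}=o(1)$.

\emph{Step 3: fixing the code.} For a given code, define
\begin{align*}
\phi_1&=H\big(m_b\mid m_{b-1},(W_{b,s},\zeta_{b,s})_s\big),&
h_*&=\sum_s\E[\ent(\ntp_s(m_{b-1},m_b))],\\
\phi_2&=H\big(m_b'\mid m_{b-1},m_b'',(W_{b,s},W_{b+1,s})_s\big),&
g_*&=\sum_s\E[-\log q(W_{b,s}\mid U_s(m_{b-1}))].
\end{align*}
By Step 2 and Fano's inequality, $\phi_1+\phi_2$ has mean $o(n)$ over the code. By the law of large numbers in $L^1$, $h_*/n\to h$ and $g_*/n\to H(W\mid U)$ in $L^1$ over the code. We can thus fix $n$ and a code such that $\log N\le n(\rho+\delta)$ and
\begin{equation}\label{eq:code}
\phi_1+\phi_2+|h_*-nh|+|g_*-nH(W\mid U)|\le n\delta .
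\end{equation}
Start the text at a uniformly random position of block $0$, and add this phase to the hidden input. The sequence of blocks is a stationary function of an iid sequence, so the resulting source is stationary and ergodic.

\emph{Step 4: the rates of this source.} Consider the sums
$$\Sigma_a=\sum_{t\le T}H(W_t\mid\F_{t-1},\zeta_t),\quad\Sigma_b=\sum_{t\le T}H(W_t\mid\F_{t-1}),\quad\Sigma_c=\sum_{t\le T}H(W_t\mid W^{t-1}).$$
Then $\sD_T=\Sigma_b-\Sigma_a$ and $\sI_T=\Sigma_c-\Sigma_a$. By the chain rule, conditioning on the phase changes each sum by at most $\log n$. We therefore fix the phase. At a further cost of $O(1)$, we let $T$ be the end of block $B$, where $B\to\infty$.

First, $\Sigma_a=H(W^T\mid\zeta^T)$, and the text is a function of the messages and the keys. Hence
$$(B+2)\log N\ge\Sigma_a\ge I(m_1,\dots,m_B;W^T\mid\zeta^T,m_0)\ge B(\log N-\phi_1).$$

Second, $\Sigma_c=H(W^T)$ is the entropy of the text given all messages, which is at least $Bh_*$, plus the mutual information between the text and all messages. Thus
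\begin{align*}
\Sigma_c&\ge Bh_*+I(m_1',\dots,m_{B-1}';W^T\mid m_0,m_1'',\dots,m_{B-1}'')\\
&\ge Bh_*+(B-1)(\log N'-\phi_2).
\end{align*}

Third, write $\mathbf m_j=(m_0,\dots,m_{j-1})$. For $t$ in block $j\ge1$,
$$H(W_t\mid\F_{t-1})\le H(W_t\mid m_{j-1})+H(\mathbf m_j\mid\F_{t-1})-H(\mathbf m_j\mid\F_t).$$
By Gibbs' inequality, the first terms on the right sum to at most $g_*$ over the block. Let $u_j$ be the entropy of $\mathbf m_j$ given all observations before block $j$. By the definition of $\phi_1$, the entropy of $\mathbf m_j$ given all observations to the end of block $j$ is at least $u_{j+1}-\phi_1$. So block $j$ contributes at most $g_*+\phi_1+u_j-u_{j+1}$. Since $u_1\le\log N$, telescoping gives
$$\Sigma_b\le B(g_*+\phi_1)+O(1).$$

Divide by $T=nB+O(1)$ and use \eqref{eq:code}. In the limit,
$$\sD\le H(W\mid U)-\rho+2\delta,\qquad\sI\ge h+\rho'-\rho-2\delta .$$
We have $\rho\ge\rho_1-\delta$ and $\rho'-\rho\ge\min\{0,\rho_2-\rho_1\}$. Since $H(W\mid U)-\rho_1=I(W;\zeta\mid U)$ and $h+\rho_2-\rho_1=I(W;U,\zeta)$, this proves \eqref{eq:goal}.
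\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:price}]
(i) A constant NTP vector with entropy $x$ gives $\Phi_S(x)\le x$, which settles the case $x\ge1/5$. For $x<1/5$, let $\epsilon=2x/\log2<1$. Let $U$ equal $0$, $1$, $2$ with probabilities $1/2$, $1/4$, $1/4$. If $U\in\{1,2\}$, let $\ntp$ be the point mass at token $U$. If $U=0$, let $\ntp$ be uniform on $\{1,2\}$ with probability $\epsilon$, and otherwise a point mass at a uniformly random element of $\{1,2\}$. Then $\E[\ent(\ntp)]=x$ and $I(W;U,\zeta)\ge I(W;U)=(\log2)/2\ge x$. For every scheme,
$$I(W;\zeta\mid U)=\kappa(\epsilon)/2\le2x^2/(\log2)^2\le5x^2 .$$

(ii) The variables $G_v=-\log(-\log\zeta_v)$ are iid standard Gumbel, and $W$ maximizes $G_v+\log P_v$. For fixed $\ntp$, given $W=w$, the variable $-\log\zeta_w$ is exponential with mean $P_w$. This gives the known identity (see, e.g., \citealp{maji})
\begin{equation}\label{eq:gumbel}
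\E[G_W\mid\ntp]=\gamma+\ent(\ntp).
\end{equation}
For $\lambda\in[0,1)$, let $f(\lambda)=\log\E[e^{\lambda G_1}]=\log\Gamma(1-\lambda)$. The product of the e-values $(-\log Y_t)^{-\lambda}e^{-f(\lambda)}$ is a test martingale. By \eqref{eq:gumbel} and Theorem \ref{th:epower}, $\sD\ge\lambda(\sH+\gamma)-f(\lambda)$. As $\sH\ge\sI$, we get $\Phi_S\ge\varphi$.

For the limit, fix $\lambda\in(0,1)$ with $f'(\lambda)-\gamma>x$, and an integer $m\ge e^x$. For $K\ge km$, let $U$ choose uniformly one of $m$ disjoint groups of $k$ tokens. Let $\ntp$ be supported on that group, with $P_v\propto\exp(G_v'/\lambda)$ for independent standard Gumbel variables $G_v'$. Then $I(W;U,\zeta)\ge\log m\ge x$. Given $U$, the token is uniform on the group. Given $(U,\zeta)$, it maximizes $\lambda G_v+G_v'$, so its law is proportional to $e^{\lambda G_v}$. With $f_k(\lambda)=\E[\log(k^{-1}\sum_{v=1}^ke^{\lambda G_v})]$, it follows that $\E[G_W]=f_k'(\lambda)$, and hence
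$$\E[\ent(\ntp)]=f_k'(\lambda)-\gamma,\qquad I(W;\zeta\mid U)=\lambda f_k'(\lambda)-f_k(\lambda).$$

The logarithm in $f_k$ lies between the sample means of $\lambda G_v$ and of $e^{\lambda G_v}$, so it is uniformly integrable in $k$. Thus $f_k\to f$ on $(0,1)$, and $f_k'\to f'$ by convexity. The pair is therefore feasible for large $k$, and Theorem \ref{th:price} gives
$$\limsup_{K\to\infty}\Phi_S(x)\le\lambda f'(\lambda)-f(\lambda)=\varphi(f'(\lambda)-\gamma).$$
Finally, $f'-\gamma$ maps $(0,1)$ onto $(0,\infty)$, and $\varphi$ is continuous. Letting $f'(\lambda)-\gamma\downarrow x$ completes the proof.
\end{proof}

\end{document}
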